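\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bF}{\mathbb{F}}

\begin{document}

\title{Nonrandom construction and efficient decoding of disjunct matrices without list recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In noiseless non-adaptive group testing, at most $d$ defective items among $N$ are to be found from $t$ tests fixed in advance, each of which reports whether a pool holds a defective item. Bui, Kuribayashi, Kojima, Haghvirdinezhad, and Echizen proved that there is a nonrandom $d$-disjunct matrix with $t = O\left(d^2\log^2 N/\log^2(d\log N)\right)$ rows that can be decoded in time $\poly(t)$. Their proof rests on algorithmic list recovery of Reed-Solomon codes. We give a short proof whose only outside facts are Bertrand's postulate and the bound on the number of roots of a polynomial. It combines the Kautz-Singleton matrix with the halving recursion of Ngo, Porat, and Rudra. When the field shrinks along with the labels, the recursion costs only a constant factor in the number of tests. With unit-cost operations on $O(\log t)$-bit words, each column is generated in time $O(t)$, and any set of at most $d$ defective items is identified in time $O(dt)$. Both time bounds improve on those of the original theorem.
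\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing began with Dorfman's proposal to screen blood samples in pools~\cite{dorfman}. In its combinatorial form, there are $N$ items of which at most $d$ are defective, and a test on a pool is positive exactly when the pool contains a defective item. We consider \textit{non-adaptive} testing, where every pool is chosen before any outcome is seen. The outcomes are noiseless, and every defective set must be identified exactly.

A design with $t$ tests is a binary $t\times N$ measurement matrix. Besides $t$, two costs matter: that of \textit{construction}, which produces an entry or a column on demand, and that of \textit{decoding}, which turns the outcomes into the defective set. Since $N$ may be far larger than $t$, one would like both to be deterministic and to take time $\poly(t)$.

Kautz and Singleton~\cite{ks} built nonrandom $d$-disjunct matrices from Reed-Solomon (RS) codes. Their columns are easy to generate, but the naive decoder inspects all $N$ of them. Indyk et al.~\cite{inr} used list recovery to decode a nonrandom matrix with $O(d^2\log^2 N)$ rows in time $\poly(t)$. Bui et al.~\cite[Theorem~8]{bui} lowered the number of rows to $O(d^2\kappa^2)$, with decoding time $O(d^{3.57}\kappa^{6.26}+d^6\kappa^4)$, where
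\[
\kappa=\frac{\log N}{\log(d\log N)}.
\]
Their proof invokes a concatenation theorem~\cite{inr}, a list-size bound for RS codes~\cite{guruswami}, a decoder based on fast multivariate interpolation~\cite{chowdhury}, and inequalities for the Lambert W function~\cite{hoorfar}. The same order of field size, and the link between the Kautz-Singleton matrix and list recovery, also appear in~\cite{iko}.

There are decoders that avoid list recovery. Bit masking multiplies the number of tests by a factor of order $\log N$~\cite{bui,cr}. Cheraghchi and Nakos~\cite{cn} obtained nearly linear decoding time with $O(d^2\min\{\log N,\log_d^2N\})$ tests by a random construction. Ngo et al.~\cite{npr} introduced a recursion that decodes the two halves of the items' labels separately and then checks all pairs of halves. The work closest to ours is that of Inan et al.~\cite{ikwo}, who applied this recursion to Kautz-Singleton matrices for a random defective set. In their setting, it multiplies the number of tests by a factor of order $\log\log_d N$.

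\subsection{Contributions}

\textbf{Overview:} We give an elementary proof of Theorem~8 of~\cite{bui}, with better time bounds. Neither ingredient is new: the matrix in Section~\ref{sub:ks} is that of~\cite{ks}, and the recursion in Section~\ref{sub:main} is that of~\cite{npr}, arranged as in~\cite{ikwo}. Our contribution is the observation that, for the bound $O(d^2\kappa^2)$, the recursion loses only a constant factor and can therefore replace list recovery altogether. The number of rows of a $d$-disjunct Kautz-Singleton matrix is almost \textit{quadratic} in the length of the labels. Halving the labels doubles the number of subproblems but divides the bound for each by at least $9/4$, so the costs of the levels form a geometric series.

\textbf{Comparison:} Table~\ref{tbl:cmp} lists the bounds. Our decoder only evaluates polynomials modulo primes and looks up test outcomes. It performs no interpolation, linear algebra, or root finding. It also handles the full $d$ defective items, whereas Theorem~8 of~\cite{bui} guarantees $\lfloor d/2\rfloor+1$ in general and $d-1$ when $d$ is a power of 2. That theorem asserts the existence of a matrix, and ours differs from the one in its original proof: we add rows to a Kautz-Singleton matrix, so our constant factor in $t$ is larger.

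\begin{table}[ht]
\centering
\caption{Schemes for worst-case identification, with $\kappa=\log N/\log(d\log N)$.}
\label{tbl:cmp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Construction & Number of tests $t$ & Decoding time \\
\hline
Kautz-Singleton~\cite{ks} & Nonrandom & $O(d^2\kappa^2)$ & $O(tN)$ \\
Indyk et al.~\cite{inr} & Nonrandom & $O(d^2\log^2N)$ & $\poly(t)$ \\
Bui et al.~\cite[Theorem 8]{bui} & Nonrandom & $O(d^2\kappa^2)$ & $O(d^{3.57}\kappa^{6.26}+d^6\kappa^4)$ \\
Bui et al.~\cite[Corollary 3]{bui} & Nonrandom & $O(d^2\kappa^2\log N)$ & $O(t)$ \\
Cheraghchi-Nakos~\cite[Theorem 3.3]{cn} & Random & $O(d^2\min\{\log N,\log_d^2N\})$ & $O(t+d\log^2(N/d))$ \\
\textbf{Theorem~\ref{thr:main}} & Nonrandom & $O(d^2\kappa^2)$ & $O(dt)=O(d^3\kappa^2)$ \\
\hline
\end{tabular}
\end{table}

\subsection{Outline}
Section~\ref{sec:pre} fixes notation and reviews the Kautz-Singleton matrix, with proofs. Section~\ref{sec:nonrandom} proves the theorem. Section~\ref{sec:eval} gives exact numbers of tests for some parameters, and Section~\ref{sec:cls} concludes.

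\section{Preliminaries}
\label{sec:pre}

We use the following conventions.
\begin{itemize}
\item $\log$ and $\ln$ are the binary and natural logarithms, and $\bF_q$ is the field of integers modulo a prime $q$.
\item Columns are indexed by binary strings, called \textit{labels}. The concatenation of $u$ and $v$ is $uv$.
\item $\cA(u)$ is the column of a binary matrix $\cA$ with label $u$. For a set $\bD$ of labels, the \textit{outcome} is the entrywise OR $\cA(\bD)=\bigvee_{u\in\bD}\cA(u)$, which is zero if $\bD$ is empty.
\item An arithmetic operation or memory access on $O(\log t)$-bit words takes unit time. In particular, field operations have unit cost, as in~\cite{bui}. All implied constants are absolute.
\end{itemize}

Two facts are used without proof. A nonzero polynomial of degree $s$ over a field has at most $s$ roots. For each integer $z\geq1$, there is a prime in $[z,2z]$ (Bertrand's postulate).

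\subsection{Disjunct matrices}

A binary vector \textit{covers} another if it has a 1 wherever the other does.

\begin{definition}
A binary matrix $\cA$ is $d$-disjunct if, for every set $\bD$ of at most $d$ labels and every label $u$,
\begin{equation}
\label{eq:cover}
\cA(\bD)\text{ covers }\cA(u)\quad\Longleftrightarrow\quad u\in\bD.
\end{equation}
\end{definition}

Among any $d+1$ columns of such a matrix, each has a 1 in a row where the other $d$ vanish. These columns thus contain an identity matrix of order $d+1$, which is the definition used in~\cite{bui}. Adding rows or deleting columns preserves disjunctness.

\subsection{Review of Kautz and Singleton's scheme}
\label{sub:ks}

Fix $d\geq1$ and a label length $m\geq1$. Let $b$ be the least positive integer with $b2^b\geq dm$, let $q=q_m$ be the least prime with $q\geq2^b$, and let $r=\lceil m/b\rceil$. Then
\begin{equation}
\label{eq:degree}
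d(r-1)<\frac{dm}{b}\leq 2^b\leq q.
\end{equation}
Cut a label $u\in\{0,1\}^m$ into $r$ pieces of $b$ bits, the last possibly shorter. Read the pieces as integers $u_0,\ldots,u_{r-1}<q$, and put
\[
f_u(X)=u_0+u_1X+\cdots+u_{r-1}X^{r-1}\in\bF_q[X].
\]
Distinct labels give distinct polynomials. The $q^2\times2^m$ matrix $\cK_m$ has a row for each $(a,c)\in\bF_q^2$, and column $u$ has a 1 in that row iff $f_u(a)=c$.

\begin{lemma}
\label{lem:ks}
The matrix $\cK_m$ is $d$-disjunct, and $q_m\leq\varphi(m)$, where $\varphi(m)=\dfrac{32\,dm}{\log(8dm)}$.
\end{lemma}

\begin{proof}
Let $|\bD|\leq d$ and $u\notin\bD$. Each $f_v$ with $v\in\bD$ agrees with $f_u$ at no more than $r-1$ points. By~\eqref{eq:degree}, there is a point $a$ at which none of them agrees with $f_u$. Row $(a,f_u(a))$ is then 1 in $\cK_m(u)$ and 0 in $\cK_m(\bD)$.

Next, $b2^b<4dm$. This is clear if $b=1$; otherwise $b2^b\leq4(b-1)2^{b-1}<4dm$ by the minimality of $b$. Also, $\log(8dm)\leq3+b+\log b\leq4b$. Bertrand's postulate now gives $q\leq2^{b+1}<8dm/b\leq\varphi(m)$.
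\end{proof}

\section{Nonrandom disjunct matrices}
\label{sec:nonrandom}

We assume from now on that $d\log N\geq2$. For $1\leq d\leq N$, this excludes only $d=1$ with $N\leq3$, where the identity matrix solves the problem in constant time.

\subsection{General case}
\label{sub:main}

\begin{theorem}
\label{thr:main}
Let $1\leq d\leq N$ be integers with $d\log N\geq2$. There is a nonrandom $t\times N$ $d$-disjunct matrix $\cM$ with
\[
t=O\left(\frac{d^2\log^2N}{\log^2(d\log N)}\right).
\]
Each column of $\cM$, and hence each entry, can be computed in time and space $O(t)$. Every set of at most $d$ defective items can be identified from its outcome deterministically in time $O(dt)$.
\end{theorem}

\begin{proof}
\textbf{Construction:} For $m=1,2,4,\ldots$, define a matrix $\cM_m$ with labels in $\{0,1\}^m$ by $\cM_1=\cK_1$ and
\begin{equation}
\label{eq:def}
\cM_m(uv)=\begin{bmatrix}\cM_{m/2}(u)\\ \cM_{m/2}(v)\\ \cK_m(uv)\end{bmatrix}
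\qquad\text{for }u,v\in\{0,1\}^{m/2}.
\end{equation}
Let $n$ be the power of 2 with $\log N\leq n<2\log N$. Label item $j$ by the $n$-bit representation of $j-1$, and let $\cM$ consist of the corresponding $N$ columns of $\cM_n$. It is $d$-disjunct because $\cK_n$ is.

Let $t_m$ be the number of rows of $\cM_m$. For $m\geq2$, we have $\log(4dm)\geq3$, and so
\[
\frac{\varphi(m/2)}{\varphi(m)}=\frac12\cdot\frac{\log(4dm)+1}{\log(4dm)}\leq\frac23.
\]
It follows by induction that $t_m\leq9\varphi(m)^2$. Indeed, Lemma~\ref{lem:ks} gives $t_1\leq\varphi(1)^2$ and
\begin{equation}
\label{eq:count}
t_m=2t_{m/2}+q_m^2\leq\left(2\cdot9\cdot\frac49+1\right)\varphi(m)^2=9\varphi(m)^2.
\end{equation}
Since $\varphi(n)\leq64\,d\log N/\log(d\log N)$, the bound on $t=t_n$ follows.

\textbf{Decoding:} We recover any $\bD\subseteq\{0,1\}^m$ with $|\bD|\leq d$ from $\cM_m(\bD)$, by recursion on $m$. The first step is to form a set of candidates that contains $\bD$. If $m=1$, take both labels. If $m\geq2$, let $\bD_1$ and $\bD_2$ be the sets of first and second halves of the labels in $\bD$. Each has at most $d$ elements. By~\eqref{eq:def}, the outcome consists of $\cM_{m/2}(\bD_1)$, $\cM_{m/2}(\bD_2)$, and $\cK_m(\bD)$. Recover $\bD_1$ and $\bD_2$ recursively, and take as candidates the at most $d^2$ labels $uv$ with $u\in\bD_1$ and $v\in\bD_2$.

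Now output the candidates $w$ for which $\cK_m(\bD)$ covers $\cK_m(w)$. By Lemma~\ref{lem:ks} and~\eqref{eq:cover}, the output is exactly $\bD$.

\textbf{Complexity:} Unfolding~\eqref{eq:def} divides the $t$ rows into blocks, each given by some $\cK_m$. Column generation and decoding both visit every block once, from top to bottom. It therefore suffices to show that a block with parameters $m,b,q,r$, which has $q^2$ rows, costs $O(q^2)$ and $O(dq^2)$, respectively.

The parameters are found in time $O(q^2)$ by direct search and trial division. A label $w$ has $m\leq qr$ bits, and Horner's rule locates the $q$ ones of $\cK_m(w)$ in time $O(qr)$. As $r\leq q$ by~\eqref{eq:degree}, the block's part of a column is written in time and space $O(q^2)$.

Likewise, forming and checking one candidate takes time $O(qr)$. If $r=1$, which includes the case $m=1$, there are at most $2^m\leq2^b\leq q$ candidates, and the cost is $O(q^2)$. If $r\geq2$, then $r\leq2(r-1)<2q/d$ by~\eqref{eq:degree}, and the cost is $O(d^2qr)=O(dq^2)$.
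\end{proof}

For example, take $d=2$ and $m=4$, so that $b=2$, $q=5$, and $r=2$. The set $\bD=\{0110,1101\}$ has polynomials $1+2X$ and $3+X$. The recursive calls return $\bD_1=\{01,11\}$ and $\bD_2=\{10,01\}$. The two false candidates are $0101$ and $1110$, with polynomials $1+X$ and $3+2X$. They belong to tests $(1,2)$ and $(1,0)$ of $\cK_4$, respectively. The only positive tests with $a=1$ are $(1,3)$ and $(1,4)$, so both are discarded.

\subsection{The bounds as stated by Bui et al.}

It remains to translate Theorem~\ref{thr:main} into the notation of~\cite{bui}. For $z>0$, let $W(z)$ be the positive solution of $W(z)\mathrm{e}^{W(z)}=z$. Put $\lambda=\log(d\log N)-\log\log(d\log N)$.

\begin{cor}[Theorem 8 of~\cite{bui}]
Let $1\leq d\leq N$ be integers with $d\log N\geq2$. There is a nonrandom $t\times N$ $d$-disjunct matrix with
\[
t=O\left(\frac{d^2\ln^2N}{W(d\ln N)^2}\right)
\qquad\text{and}\qquad
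t=O\left(\frac{d^2\log^2N}{\lambda^2}\right).
\]
Its entries and columns can be computed in time and space $O(t)$ and $O(t^{3/2})$, respectively. For every $d'\leq d$, in particular for $d'=\lfloor d/2\rfloor+1$ and for $d'=d-1$, it identifies up to $d'$ defective items in time
\[
O\left(\frac{d^{3.57}\log^{6.26}N}{\lambda^{6.26}}\right)+O\left(\frac{d^6\log^4N}{\lambda^4}\right).
\]
\end{cor}

\begin{proof}
Take the matrix of Theorem~\ref{thr:main}, and let $x=d\log N\geq2$. Then $0<\lambda\leq\log x$. Also $W=W(d\ln N)$ is at most $\log x$, because either $W\leq1$ or $\mathrm{e}^W<d\ln N\leq x$. Both bounds on $t$ thus follow from $t=O(x^2/\log^2x)$. The bounds for entries and columns are immediate. Finally, $x/\lambda\geq1$, so the decoding time is $O(dt)=O(d(x/\lambda)^2)=O(d^2(x/\lambda)^4)$, which is the second term above.
\end{proof}

\section{Evaluation}
\label{sec:eval}

The constants in Lemma~\ref{lem:ks} and in~\eqref{eq:count} were chosen to keep the proof short. Table~\ref{tbl:num} gives the exact number of tests, computed from $t_m=2t_{m/2}+q_m^2$, for six of the settings considered in~\cite{bui}. In these settings, dispensing with list recovery multiplies the number of tests by less than four. We have not measured running times.

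\begin{table}[ht]
\centering
\caption{Exact numbers of tests.}
\label{tbl:num}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|r|r|r|c|}
\hline
$d$ & $N$ & $n$ & $q_n$ & $t$ in Theorem~\ref{thr:main} & $t$ in~\cite[Table II]{bui} & Ratio \\
\hline
8 & $2^{20}$ & 32 & 67 & 13,431 & 4,032 & 3.3 \\
8 & $2^{60}$ & 64 & 131 & 44,023 & 16,256 & 2.7 \\
8 & $2^{100}$ & 128 & 257 & 154,095 & 65,280 & 2.4 \\
\hline
128 & $2^{20}$ & 32 & 521 & 920,655 & 261,632 & 3.5 \\
128 & $2^{60}$ & 64 & 1,031 & 2,904,271 & 1,047,552 & 2.8 \\
128 & $2^{100}$ & 128 & 2,053 & 10,023,351 & 4,192,256 & 2.4 \\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:cls}

Applying a Kautz-Singleton matrix to the whole label, to its halves, to its quarters, and so on, each over a field fitted to its length, takes $O(d^2\log^2N/\log^2(d\log N))$ tests in total. The defective labels can then be assembled from their pieces in time $O(dt)$ by cover checks alone. This proves the theorem of Bui et al.\ without list recovery.

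\textit{Open problem:} The factor $d$ in the decoding time comes from trying all pairs of halves. Is there an equally elementary nonrandom scheme, with the same order of tests, that can be decoded in time $O(t)$?

\end{document}
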